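\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\QED}{\hspace*{\fill}$\blacksquare$}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\bar{\phi}}

\title{\bf Distributed Stochastic Approximation: an Elementary Proof of Weak Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Stankovi\'c, Ili\'c and Stankovi\'c on the limit ordinary differential equation (ODE) of stochastic approximation with broadcast gossip on digraphs. A one-step contraction reduces the network to a single recursion, which is handled by Doob's inequality and the Arzel\`a--Ascoli theorem. Neither a martingale problem nor a tightness criterion is used. Convergence is obtained in probability, uniformly on bounded intervals, without assuming tightness of the iterates. A uniform integrability condition left implicit in the original statement is made explicit, and an example shows that it cannot be omitted.
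\end{abstract}

\section{Introduction}

\emph{Distributed stochastic approximation} (DSA), in which agents alternate noisy local updates with averaging, goes back to \cite{tsi,tba}. Its weak convergence theory is due to Kushner and Yin \cite{ky1,ky}. For \emph{broadcast gossip} \cite{aysal} on any strongly connected digraph, Stankovi\'c, Ili\'c and Stankovi\'c showed that all agents follow one ODE as the step-size tends to zero \cite[Theorem~1]{sis}. Their theorem allows correlated noise and a merely continuous mean field, and it underlies their network design methods. The only proof known to us is the original one, which adapts \cite{ky1} and refers to it for the main estimates. It establishes geometric convergence of random matrix products, expands the iterates in the limits of these products, bounds third moments of the remainder, proves tightness in the Skorokhod space, and identifies the limit through a martingale problem. Later work builds on the same matrix products \cite{sbs}. Another approach splits the state into an average and a disagreement \cite{bfh,mbf}. The closest result of this kind, \cite{mbf}, also identifies the Perron vector of the mean gossip matrix as the source of the weights. It concerns tapering step-sizes, and it assumes a Euclidean contraction property and observations that depend on the past only through the current state.

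In this paper we prove \cite[Theorem~1]{sis} directly. First, in the norm weighted by the Perron vector, strict convexity makes a single gossip step contract the disagreement in mean square. Second, for step-size $\eps$ and bounded inputs, gossip perturbs the weighted average only by a martingale with increments of order $\eps$ in mean square, which is negligible over $1/\eps$ steps. Third, the remaining recursion is averaged by conditioning on the past at a fixed lag.

The ingredients have earlier sources. The weighted norm and the martingale property of the weighted average are taken from Touri and Nedi\'c \cite{tn}, who treat random consensus without inputs. The disagreement estimate parallels \cite[Lemma~3]{mbf}, and Perron-weighted averages are used for fixed networks in \cite{cs}. The lag and truncation argument is that of Andrews' law of large numbers for mixingales \cite{and}. The cutoff and the passage to subsequences are standard in the ODE method \cite{ky}; see also \cite{bhs} for constant step-sizes. Our contribution is to combine these ideas into a complete proof. No result from these works is assumed.

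\section{Problem formulation and algorithms}

The model is that of \cite{sis}. Let ${\cal G}$ be a digraph on $\{1,\ldots,N\}$. At each instant $n\ge0$, independently and with the same law, a node $i$ is selected with probability $p_i>0$ and is heard by a random set ${\cal J}$ of its out-neighbors. Given $i$, each out-neighbor $j$ belongs to ${\cal J}$ with probability $p_{ij}>0$.

We store the states $X^j\in\mathbb{R}^p$ of the agents as the rows of an $N\times p$ matrix $X$. A consensus state is then $\one x$, where $\one$ is the column of ones and $x$ is a row vector. The stochastic matrix $A_n$ is defined by
\[
(A_nX)^j=\beta_{ij}X^j+(1-\beta_{ij})X^i\quad(j\in{\cal J}),\qquad (A_nX)^j=X^j\quad(j\notin{\cal J}),
\]
where $0<\beta_{ij}<1$. Given a possibly random $X_0$, a noise sequence $\{\xi_n\}$ in a Euclidean space and an $N\times p$ matrix-valued observation function $F$, the iterates are
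\begin{equation}\label{alg}
X_{n+1}=A_nX_n+\eps\,C_nF(Y_n,\xi_n).
\end{equation}
Let $D_n$ be the diagonal $0$--$1$ matrix marking the nodes that update. There are two versions of (\ref{alg}).

\emph{Algorithm update-convexify (AUC).} The nodes in ${\cal J}\cup\{i\}$ update, $C_n=A_nD_n$ and $Y_n=X_n$.

\emph{Algorithm convexify-update (ACU).} The nodes in ${\cal J}$ update, $C_n=D_n$ and $Y_n=A_nX_n$.

Put $\bar A=E\{A_n\}=[\bar a_{jk}]$ and $\bar D=E\{D_n\}={\rm diag}\{\bar d_1,\ldots,\bar d_N\}$. The updating probability $\bar d_j$ equals $\sum_ip_ip_{ij}$ for ACU and $p_j+\sum_ip_ip_{ij}$ for AUC, where the sums run over the in-neighbors of $j$. In \cite{sis} the $j$-th row of $F$ depends only on the data of agent $j$, but we do not need this restriction.

For vectors, $|\cdot|$ is the Euclidean norm, and for states $|X|=\max_j|X^j|$. Stochastic matrices do not increase this norm, so for all $X$ and $y$
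\begin{equation}\label{nonexp}
|A_nX|\le|X|,\qquad |C_nX|\le|X|,\qquad |Y_n-\one y|\le|X_n-\one y|.
\end{equation}
Let ${\cal F}_n=\sigma(X_0;\ \xi_k,A_k,D_k,\ k<n)$ and $E_n=E\{\cdot\,|{\cal F}_n\}$, with $E_n=E_0$ for $n<0$. We use Doob's inequality in the form $E\max_{n\le L}|S_n|^2\le4E|S_L|^2$ for a square integrable martingale $\{S_n\}$.

\section{Convergence Analysis}

\subsection{Broadcast Gossip Communication Scheme}

(A.1) ${\cal G}$ is strongly connected.

\smallskip
Under (A.1), $\bar A$ is irreducible. Hence there is a unique row vector $\ph$ with $\ph\bar A=\ph$ and $\ph\one=1$, and its entries are positive. Define
\[
\|X\|^2=\sum_j\ph_j|X^j|^2,\qquad \|X\|_2=(E\|X\|^2)^{1/2}.
\]
Then $|\ph X|\le\|X\|\le|X|$. For the inner product associated with $\|\cdot\|$, the consensus states are orthogonal to the subspace $\{V:\ph V=0\}$.

\begin{lemma}
Under (A.1), there is $\rho\in(0,1)$ such that $\|A_nV\|_2\le\rho\|V\|$ for every deterministic $V$ with $\ph V=0$.
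\end{lemma}

{\bf Proof:} By convexity of $|\cdot|^2$ and $\ph\bar A=\ph$,
\[
E\|A_nV\|^2\le\sum_{j,k}\ph_j\bar a_{jk}|V^k|^2=\|V\|^2.
\]
If $V\ne0$ and $\ph V=0$, the rows of $V$ are not all equal, so $V^i\ne V^j$ for some link $(i,j)$. This link is used with probability $p_ip_{ij}>0$, and strict convexity makes the inequality strict. The claim follows by compactness of the unit sphere of $\{V:\ph V=0\}$. \QED

\medskip
(A.2) The sequence $\{(A_n,D_n)\}$ is independent of $(X_0,\{\xi_n\})$.

\smallskip
Fix integers $n_\eps$ such that $n_\eps\to\infty$ and $\eps n_\eps\to0$ as $\eps\to0$. The choice made in \cite{sis} is one example. We write $U_n\approx U_n'$ if, for every $T>0$,
\[
\max_{n_\eps\le n\le T/\eps}|U_n-U'_n|\to0\quad\mbox{in probability as }\eps\to0.
\]
Let $\Phi(n|k)=A_n\cdots A_k$, an empty product being the identity.

\begin{lemma}
Assume (A.1) and (A.2).

a) With probability one (w.p.1), $\Phi_k=\lim_{n\to\infty}\Phi(n|k)$ exists and has equal rows. In particular, $\Phi_0X_0=\one x_0$ for a random vector $x_0$.

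b) Let $X_{n+1}=A_nX_n+\eps G_n$, where $G_n$ is ${\cal F}_{n+1}$-measurable and may depend on $\eps$. If the family $\{|G_n|\}_{n,\eps}$ is uniformly integrable, then
\[
X_n\approx\one s_n,\qquad s_n=x_0+\eps\sum_{k<n}\ph G_k.
\]
\end{lemma}

{\bf Proof:} Put $V_n=X_n-\one\ph X_n$. Subtracting $\one\ph X_n$ from both sides of the recursion in b) gives
\begin{equation}\label{split}
V_{n+1}+\one\ph(X_{n+1}-X_n)=A_nV_n+\eps G_n.
\end{equation}
The two terms on the left are orthogonal, and $A_n$ is independent of ${\cal F}_n$. Therefore Lemma~1 yields
\begin{equation}\label{step}
\max\big\{\|V_{n+1}\|_2,\ \|\one\ph(X_{n+1}-X_n)\|_2\big\}\le\rho\|V_n\|_2+\eps\|G_n\|_2.
\end{equation}

a) Take $G_n=0$ and a deterministic $X_0$. Both norms on the left of (\ref{step}) are at most $\rho^{n+1}\|V_0\|$, which is summable. Hence, w.p.1, $V_n\to0$ and $\ph X_n$ converges. Letting $X_0$ run through a basis proves the claim for $k=0$, and a time shift proves it for every $k$.

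b) By a), $\Phi(n-1|0)X_0\approx\one x_0$. It remains to show that $r_n\approx0$, where
\[
r_n=X_n-\Phi(n-1|0)X_0-\eps\one\sum_{k<n}\ph G_k=\eps\sum_{k<n}[\Phi(n-1|k+1)-\one\ph]\,G_k.
\]
For given inputs $G_k$ this does not involve $X_0$, so we compute it with $X_0=0$.

Suppose first that $|G_n|\le K$ for all $n$. Then (\ref{step}) gives $\|V_n\|_2\le\eps K/(1-\rho)$. Multiplying (\ref{split}) by $\ph$ and summing, we find
\[
r_n=V_n+\one\sum_{k<n}\ph A_kV_k.
\]
The sum is a martingale, because $E_k\{\ph A_kV_k\}=\ph\bar AV_k=\ph V_k=0$. Apply Doob's inequality to it, and use $\max_n\|V_n\|^2\le\sum_n\|V_n\|^2$ for the first term. This gives $E\max_{n\le T/\eps}\|r_n\|\le3K\sqrt{\eps T}/(1-\rho)$.

In general, split $G_n$ into its parts on $\{|G_n|\le K\}$ and $\{|G_n|>K\}$. Since $r_n$ is linear in the inputs and $|r_n|\le2\eps\sum_{k<n}|G_k|$,
\[
E\max_{n\le T/\eps}\|r_n\|\le\frac{3K\sqrt{\eps T}}{1-\rho}+2T\sup_{n,\eps}E\{|G_n|;\,|G_n|>K\}.
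\]
Let $\eps\to0$ and then $K\to\infty$. \QED

\subsection{Weak Convergence: the Limit ODE}

The remaining assumptions are as follows. They are compared with those of \cite{sis} in Section~4.

\smallskip
(A.3) $F$ is continuous, $\{\xi_n\}$ is bounded in probability, and for each $R$ the sequence $\sup_{|X|\le R}|F(X,\xi_n)|$ is uniformly integrable.

(A.4) There is a continuous function $\bar F$ such that, for each $X$, $E_kF(X,\xi_n)\to\bar F(X)$ in probability as $n-k\to\infty$.

(A.5) With $\bar f^i(x)$ denoting the $i$-th row of $\bar F(\one x)$, every initial value determines exactly one solution on $[0,\infty)$ of
\begin{equation}\label{ode}
\dot x=\sum_{i=1}^N\ph_i\bar d_i\bar f^i(x).
\end{equation}

Put $h(X)=\ph\bar D\bar F(X)$, so that (\ref{ode}) reads $\dot x=h(\one x)$. As in \cite{sis}, define
\[
X^\eps(t)=X_{n_\eps+\lfloor t/\eps\rfloor},\qquad
X_0^\eps=\Phi(n_\eps|0)X_0+\eps\sum_{k<n_\eps}\Phi_{k+1}C_kF(Y_k,\xi_k).
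\]

\begin{theorem}
Assume (A.1)--(A.5), and let $x(\cdot)$ be the solution of (\ref{ode}) starting from the vector $x_0$ of Lemma~2. For both AUC and ACU and every $T>0$,
\[
X_0^\eps\to\one x_0\qquad\mbox{and}\qquad\sup_{0\le t\le T}|X^\eps(t)-\one x(t)|\to0
\]
in probability as $\eps\to0$. In particular, along any sequence $\eps\to0$, the processes $X^\eps(\cdot)$ are tight in the Skorokhod space $D[0,\infty)$ and converge weakly to $\one x(\cdot)$.
\end{theorem}

{\bf Proof:} \emph{Step 1: averaging.} Suppose in this step that $F$, and hence $h$, vanishes for $X$ outside a bounded set. We show that
\begin{equation}\label{euler}
X_n\approx\one\Big(x_0+\eps\sum_{k<n}h(Y_k)\Big).
\end{equation}
The variables $M_n=\sup_X|F(X,\xi_n)|$ are uniformly integrable, so Lemma~2 applies with $G_n=C_nF(Y_n,\xi_n)$. It therefore suffices to prove that $\eps\sum_{k<n}Z_k\approx0$, where
\[
Z_n=H_n(Y_n),\qquad H_n(X)=\ph C_nF(X,\xi_n)-h(X).
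\]

We need two properties of $H_n$. The first is
\begin{equation}\label{mod}
\omega(\delta):=\sup_nE\sup_{|X-X'|\le2\delta}|H_n(X)-H_n(X')|\to0\quad\mbox{as }\delta\to0.
\end{equation}
Indeed, $h$ is uniformly continuous, and so is $F$ on $\{|\xi|\le c\}$. On the event $|\xi_n|>c$, the term containing $F$ contributes at most $2E\{M_n;|\xi_n|>c\}$. By (A.3), this is small for large $c$, uniformly in $n$.

The second is that, for each fixed $X$,
\begin{equation}\label{mix}
\gamma_m(X):=\sup_{n\ge m}E|E_{n-m}H_n(X)|\to0\quad\mbox{as }m\to\infty.
\end{equation}
To see this, note that $\ph E\{C_n\}=\ph\bar D$. For ACU this is immediate. For AUC, as observed in \cite{sis}, the columns of $A_n$ outside ${\cal J}\cup\{i\}$ are those of $I$. Thus $C_n=A_n-I+D_n$, and $\ph\bar A=\ph$ gives the identity. By (A.2),
\[
E_{n-m}H_n(X)=\ph\bar D\,[E_{n-m}F(X,\xi_n)-\bar F(X)].
\]
Conditional expectations of a uniformly integrable family are uniformly integrable, so the convergence in (A.4) holds in $L^1$. This proves (\ref{mix}).

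Now fix $m$ and $\delta$, and write $Z_n=\Delta_n+E_{n-m}Z_n$. Since $\Delta_n$ is ${\cal F}_{n+1}$-measurable and $E_{n-m}\Delta_n=0$, the $\Delta_n$ are martingale differences along each residue class modulo $m+1$. Splitting $Z_n$ at level $K$ as in Lemma~2, and applying Doob's inequality to each class, we get
\begin{equation}\label{mart}
E\max_{n\le T/\eps}\Big|\eps\sum_{k<n}\Delta_k\Big|\le2(m+1)K\sqrt{\eps T}+2T\sup_{n,\eps}E\{|Z_n|;\,|Z_n|>K\}.
\end{equation}
The variables $\sup_X|H_n(X)|\le M_n+\sup|h|$ are uniformly integrable and $K$ is arbitrary, so the left side tends to zero with $\eps$.

For the other part, let $n_\eps+m\le n\le T/\eps$. By (\ref{nonexp}),
\[
|Y_n-X_{n-m}|\le|X_n-\one s_n|+|X_{n-m}-\one s_{n-m}|+\eps\sum_{k=n-m}^{n-1}M_k.
\]
Hence Lemma~2 gives $P\{|Y_n-X_{n-m}|>\delta\}\to0$, uniformly in these $n$. Round $X_{n-m}$ to a point $Q$ of a fixed lattice, fine enough that $|Q-X_{n-m}|\le\delta$. The functions $H_n$ vanish at all lattice points outside a finite set $\Lambda_\delta$. Since $Q$ is ${\cal F}_{n-m}$-measurable,
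\begin{align*}
E|E_{n-m}Z_n|&\le E|H_n(Y_n)-H_n(Q)|+\sum_{a\in\Lambda_\delta}E|E_{n-m}H_n(a)|\\
&\le\omega(\delta)+o(1)+\sum_{a\in\Lambda_\delta}\gamma_m(a).
\end{align*}
Here $o(1)$ is the contribution of the event $|Y_n-X_{n-m}|>\delta$. By uniform integrability, it tends to zero with $\eps$ uniformly in $n$. The indices $n<n_\eps+m$ add only $O(\eps(n_\eps+m))$ to $\eps\sum_nE|E_{n-m}Z_n|$. Together with (\ref{mart}), this gives
\[
\limsup_{\eps\to0}E\max_{n\le T/\eps}\Big|\eps\sum_{k<n}Z_k\Big|\le T\omega(\delta)+T\sum_{a\in\Lambda_\delta}\gamma_m(a).
\]
Letting $m\to\infty$ and then $\delta\to0$ proves (\ref{euler}).

\smallskip
\emph{Step 2: passage to the limit.} Let $F$ be general and fix $T$. The probability of
\[
\Omega_R=\Big\{|X_0|<R,\ \max_{t\le T}|x(t)|<R\Big\}
\]
tends to one as $R\to\infty$. Choose a continuous function $\chi$ of compact support with $\chi(X)=1$ for $|X|\le R$. Then $\chi F$ satisfies (A.3) and (A.4), with mean field $\chi\bar F$. Let $X'_n,Y'_n$ be generated by (\ref{alg}) from $X_0$ with $\chi F$ in place of $F$, and put
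\[
M_n=\sup_X|\chi(X)F(X,\xi_n)|,\qquad y^\eps(t)=x_0+\int_0^t(\chi h)(Y'_{\lfloor s/\eps\rfloor})\,ds.
\]
By Step~1 and $\eps n_\eps\to0$,
\begin{equation}\label{small}
\max_{n_\eps\le n\le T/\eps}|X'_n-\one y^\eps(n\eps)|+\eps\sum_{k<n_\eps}M_k\to0
\end{equation}
in probability. Given any sequence $\eps\to0$, pass to a subsequence along which (\ref{small}) holds w.p.1. Fix an outcome in $\Omega_R$ for which both (\ref{small}) and Lemma~2\,a) hold.

The functions $y^\eps$ start at $x_0$ and have a common Lipschitz constant. By the Arzel\`a--Ascoli theorem they are relatively compact in $C[0,T]$. Let $y$ be the limit along a further subsequence. By (\ref{small}) and (\ref{nonexp}), $Y'_{\lfloor s/\eps\rfloor}\to\one y(s)$ for each $s\in(0,T]$, so bounded convergence gives
\[
y(t)=x_0+\int_0^t(\chi h)(\one y(s))\,ds.
\]
Until $|y|$ first reaches $R$, $y$ solves (\ref{ode}) and therefore equals $x$, by (A.5). As $|x|<R$ on $[0,T]$, it follows that $y=x$ on $[0,T]$. Thus $y^\eps\to x$ uniformly, and
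\begin{equation}\label{track}
\max_{n_\eps\le n\le T/\eps}|X'_n-\one x(n\eps)|\to0.
\end{equation}
For $n\le n_\eps$ we have $|X'_n|\le|X_0|+\eps\sum_{k<n_\eps}M_k$. Consequently, for small $\eps$, $|Y'_n|\le|X'_n|<R$ for all $n\le T/\eps$. The cutoff then never acts, and $X_n=X'_n$ for these $n$ by induction. Hence (\ref{track}) holds for $X_n$. Moreover,
\[
|X_0^\eps-\Phi(n_\eps|0)X_0|\le\eps\sum_{k<n_\eps}M_k\to0,
\]
so $X_0^\eps\to\one x_0$.

Since the sequence $\eps\to0$ was arbitrary, both limits hold in probability on $\Omega_R$. Letting $R\to\infty$ gives $X_0^\eps\to\one x_0$ in probability and $X_n\approx\one x(n\eps)$. The index $n=n_\eps+\lfloor t/\eps\rfloor$ satisfies $|n\eps-t|\le\eps(n_\eps+1)\to0$, so the claim for $X^\eps(t)$ follows from the uniform continuity of $x$ on $[0,T+1]$. Finally, locally uniform convergence in probability implies weak convergence in $D[0,\infty)$, and a weakly convergent sequence in this Polish space is tight. \QED

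\begin{remark}
In \cite{sis}, following \cite{ky1}, the $k$-th observation is weighted by $\Phi_{k+1}C_k$, which depends on all future communications. Lemma~2\,b) replaces this weight by $\one\ph C_k$, so that the sums to be averaged are adapted. Here the limits $\Phi_k$ serve only to describe the initial condition.
\end{remark}

\section{Comparison of Assumptions}

Assumptions (A.1), (A.2), (A.4) and (A.5) correspond to the equally numbered ones in \cite{sis}, with the independence of the communications from $X_0$ written out. Assumption (A.6) of \cite{sis}, tightness of $\{X_n\}$, is not needed.

In \cite{sis}, $\xi_n=(\eta_n,\zeta_n)$ and
\[
F(X,\xi_n)=F_1(X,\eta_n)+F_2(X)\zeta_n,
\]
with $F_1$ and $F_2$ continuous. It is assumed there that $E_kF_1(X,\eta_n)\to\bar F(X)$ and $E_k\zeta_n\to0$ in probability, which gives our (A.4). Our (A.3) holds when $\{\eta_n\}$ is bounded and $\{\zeta_n\}$ has bounded fourth moments. More generally, it holds when $\{\eta_n\}$ is only bounded in probability and, for each $R$ and some $q>1$,
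\[
\sup_nE\Big\{\sup_{|X|\le R}|F_1(X,\eta_n)|^q+|\zeta_n|^q\Big\}<\infty.
\]

The wording of (A.3) in \cite{sis} asks only that $\{\eta_n\}$ be bounded in probability and that $\zeta_n$ have zero mean and a finite fourth moment. The proof there uses second and third moment estimates that are uniform in $n$, so some uniform integrability is implicit. Without it the conclusion is false.

\smallskip
\emph{Example 1:} Take any strongly connected network with $N\ge2$, $p=1$ and $X_0=0$. Let the $\eta_n$ be independent, equal to $2^n$ with probability $2^{-n}$ and to zero otherwise. Put $F_1(X,\eta)=\one\eta$ and $F_2=0$. Then $\{\eta_n\}$ is bounded in probability and $E_kF_1(X,\eta_n)=\one$ for $n\ge k$. The ODE is therefore $\dot x=\sum_i\ph_i\bar d_i>0$. On the other hand, $\sum_n\eta_n<\infty$ w.p.1 by the Borel--Cantelli lemma, and
\[
\sup_n|X_n|\le\eps\sum_n\eta_n\to0.
\]
The iterates are tight, but their limit is zero and does not solve the ODE. The same recursion is obtained with $F_1=F_2=\one$ and $\zeta_n=\eta_n-1$, so the moment condition on $\zeta_n$ must also be understood uniformly in $n$.

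\section{Conclusion}

The limit ODE of the AUC and ACU algorithms has been derived from a one-step contraction, Doob's inequality and the Arzel\`a--Ascoli theorem. The argument gives locally uniform convergence in probability, and hence the weak convergence theorem of \cite{sis}. It requires no a priori bound on the iterates and no moments beyond local uniform integrability of the observations.

\end{document}
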